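# Soundness and Completeness of SPARQL Containment Solving for Flat and Guarded Super-Queries with Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver SpeCS reduces SPARQL query containment to first-order validity. Its correctness theorems for containment assume that the super-query has no projections, and their proofs admit infinite datasets. We give a reduction of the same kind that is sound for all core queries. Over finite datasets it is complete, and yields a decision procedure, for two classes of well-designed filter-free super-queries with projections, called flat and guarded. In the flat case the sub-query may use filters and unnested negation. In the guarded case the sub-query is well-designed and filter-free, and containment of unions is 2ExpTime-complete. We also prove that a literal-free pattern tree is flat whenever its answers are preserved under retractions. Consequently, equivalence of a literal-free pattern tree with arbitrary projections and a union of projection-free pattern trees is $\Pi_2^p$-complete. This settles the case left open by Pichler and Skritek. A single literal makes the same problem undecidable.

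## 1 Introduction

SPARQL is the standard language for querying RDF data. Many optimizations of SPARQL queries depend on *query containment*: is every answer of a sub-query $Q_1$ an answer of a super-query $Q_2$, on every dataset? Figure 1 gives an example.

```
Q1: select ?n ?m                  Q2: select ?n ?m
    { ?x a :Artist .                  { ?x :name ?n
      ?x :name ?n                       optional { ?x :mbox ?m } }
      optional { ?x :mbox ?m } }
```
*Figure 1. $Q_1$ is contained in $Q_2$. The super-query projects away a variable on which its optional part depends.*

A containment procedure is *sound* if it confirms only true containments, and *complete* if it confirms all of them. Spasić and Vujošević Janičić [1] give soundness and completeness theorems for SpeCS, which reduces containment to validity in first-order logic (FOL). They assume that $Q_2$ has no projections, so the pair in Figure 1 is not covered. Moreover, their completeness proof turns a countermodel into a dataset that may be infinite.

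The restriction on projections also marks the limit of the main decidability results. Well-designed patterns [2] can be represented as pattern trees [3]. Pichler and Skritek [4] show that containment of unions of such trees is $\Pi_2^p$-complete if the super-query is projection-free, and undecidable in general. Kaminski and Kostylev [5] obtain $\Pi_2^p$-completeness for weakly well-designed patterns, again without projections in the super-query.

For equivalence, comparing a union of trees with projections to one projection-free tree is decidable, while comparing it to a union of projection-free trees is not [4]. For one tree with projections against a union of projection-free trees, [4] gives only $\Pi_2^p$-hardness. We know of no later upper bound.

In this paper, we allow projections in the super-query. We use a single first-order sentence $\Psi$ and prove the following.

1. Validity of $\Psi$ is sound for all core queries. Over finite datasets it is complete and decidable for the *flat* and *guarded pairs* of Definition 2.5 (Theorems 4.7 and 4.8). Both classes include all pairs of unions of pattern trees with a projection-free super-query. The pair in Figure 1 is guarded.
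2. A pattern tree without literals is flat if and only if its answers are preserved under retractions. This semantic property can be tested in NP (Theorem 4.6).
3. Hence the reduction is sound and complete for equivalence between any literal-free pattern tree and a union of projection-free pattern trees. The problem is $\Pi_2^p$-complete (Theorem 5.1), which closes the gap in [4].
4. Containment of guarded pairs is 2ExpTime-complete (Theorem 5.2). If the tree in item 3 may contain one literal, no computable reduction to validity is both sound and complete (Theorem 5.3).

The main new argument is the proof of item 2. It uses canonical databases [12], and products and cores [13]. Translating SPARQL into FOL is standard [1, 7], and maximal answers under projection were studied in [6]. The guarded case applies the guarded negation fragment [8], as Bárány, ten Cate and Otto [9] did for SQL. Our lower bounds follow [4] in reading `optional` as an existential rule.

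**Overview of the paper.** Section 2 introduces the queries and their classes. Section 3 constructs $\Psi$, and Section 4 proves its correctness. Section 5 treats equivalence and lower bounds. Section 6 concludes.

## 2 SPARQL and the Containment Problem

The sets $\mathtt I,\mathtt B,\mathtt L,\mathtt V$ of IRIs, blank nodes, literals and variables are disjoint and countably infinite. Every literal has a datatype in $\mathtt I$, and every IRI is the datatype of infinitely many literals.

A *graph* is a subset of $(\mathtt I\cup\mathtt B)\times\mathtt I\times(\mathtt I\cup\mathtt B\cup\mathtt L)$. A *dataset* consists of a default graph and of graphs named by distinct IRIs, no two of its graphs sharing a blank node. Graphs and datasets are finite unless we call them *countable*, which allows both finite and infinite ones.

### 2.1 Syntax

We use the constructs whose semantics is given in [1]:

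```
P ::= t | P . P | P union P | P diff P | P minus P | P optional P
    | P filter R | graph u {P} | {select X where P}
```

Here $t\in(\mathtt V\cup\mathtt I)^2\times(\mathtt V\cup\mathtt I\cup\mathtt L)$ is a triple pattern and $u\in\mathtt V\cup\mathtt I$. A condition $R$ is a Boolean combination of atoms $E=E'$ and `isliteral`$(E)$. Expressions $E$ are built from variables, IRIs and literals by `datatype`.

A query is `select X where P`, possibly with `from` and `from named` clauses. Variables in $X$ are *distinguished*, and the others are *hidden*. Blank nodes in patterns are treated as hidden variables. A query without hidden variables is *projection-free*. Finite unions of queries also count as queries.

**Definition 2.1 (Shallow query).** A query is *shallow* if it has no `optional`, no subquery, and no `diff` or `minus` inside the right argument of a `diff` or `minus`.

**Definition 2.2 (Pattern tree [3]).** A *tree* $T$ is a rooted tree with a set $X$ of distinguished variables and a finite nonempty set $P_n$ of triple patterns at each node $n$. The nodes containing any given variable must be connected. The highest of them *introduces* the variable, and $\mathrm{new}(n)$ is the set of variables introduced at $n$.

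A tree stands for the query that attaches the pattern of each child to its parent by `optional` and selects $X$. Thus trees are filter-free and use only the default graph. We write $|T|$ for the total number of triple patterns in the nodes.

A *subtree* $U$ contains the root and is closed under parents. A *child of $U$* is a node outside $U$ whose parent is in $U$. Put $P_U=\bigcup_{n\in U}P_n$, let $V_U$ be its set of variables, and put $X_U=V_U\cap X$ and $Y_U=V_U\setminus X$.

**Definition 2.3 (Tight subtree, exit).** A node is *visible* if it introduces a distinguished variable, and *silent* otherwise. A subtree is *tight* if each of its leaves is visible or is the root. An *exit* of a subtree $S$ is a downward path that starts at a child of $S$ and whose last node is its only visible node.

For every subtree $U$ there is exactly one tight subtree $U^-$ with $X_{U^-}=X_U$, and $U^-\subseteq U$. A subtree $U\supseteq S$ satisfies $X_U\ne X_S$ exactly when it contains an exit of $S$.

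### 2.2 Semantics

We use the set semantics of [1], which Definition 3.2 spells out operator by operator. The set of answers of $Q$ on a dataset $\mathbb D$ is written $Q(\mathbb D)$. Answers are partial mappings from variables to terms.

For trees we use the standard description by maximal matches [3, 6]. A *match* in a graph $G$ is a pair $(U,h)$, where $U$ is a subtree and $h$ assigns terms to $V_U$ so that $h(P_U)\subseteq G$. It is *maximal* if it cannot be extended to a child of $U$. Every match extends to a maximal one, and
$$T(G)=\{h|_{X_U} : (U,h)\text{ is a maximal match in }G\}.$$
This description does not depend on $G$ being finite. It shows that every tree is equivalent, on countable datasets, to a shallow query. Namely, select $X$ from the union of the patterns $P_U$ `diff` $P_{n_1}\cdots$ `diff` $P_{n_k}$, where $n_1,\dots,n_k$ are the children of $U$.

### 2.3 Containment, equivalence and classes of queries

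We write $Q_1\sqsubseteq Q_2$ if $Q_1(\mathbb D)\subseteq Q_2(\mathbb D)$ for every finite dataset $\mathbb D$. We write $Q_1\equiv Q_2$ if containment holds in both directions.

Let $C$ be the set of IRIs and literals of a tree $T$. A *retraction* of a graph $G'$ onto $G\subseteq G'$ is a map $r$ on terms that fixes $C$ and all terms of $G$, and satisfies $r(G')\subseteq G$.

Link two triple patterns of $P_n$ if they share a variable of $\mathrm{new}(n)$. The resulting connected components are the *blocks* of $n$.

**Definition 2.4 (Classes of trees).** A tree $T$ is

- *flat* if on no graph is one of its answers a proper restriction of another;
- *stable* if, whenever $G'$ retracts onto $G$, every $\mu\in T(G')$ whose values occur in $G$ belongs to $T(G)$;
- *literal-safe* if it contains no literal, or if every hidden variable used as a subject or predicate is so used in the node that introduces it;
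- *guarded* if, for every block of every non-root node $n$, the hidden variables of the block that are outside $\mathrm{new}(n)$ occur together in one triple pattern of a proper ancestor of $n$.

In particular, a tree is guarded if each block inherits at most one hidden variable.

**Definition 2.5 (Flat and guarded pairs).** A pair $(Q_1,Q_2)$ is

- *flat* if $Q_1$ is a union of shallow queries and trees, and $Q_2$ is a union of projection-free shallow queries and flat trees;
- *guarded* if $Q_1$ is a union of trees, and $Q_2$ is a union of trees each of which is flat or guarded.

## 3 Modeling the Containment Problem

### 3.1 Theory signature

**Definition 3.1 (Signature and axioms).** The constants are the IRIs and literals of the two queries, the datatypes of these literals, and $\mathit{err}$. There is a unary function $\mathit{datatype}$, and there are unary predicates $\mathit{iri}$, $\mathit{blank}$, $\mathit{isliteral}$ (the three *kinds*) and $\mathit{name}$. As in [1], $\beta_d(s,p,o)$ describes the default graph and $\beta_n(s,p,o,g)$ the named graphs. The universal sentence $\mathit{Ax}$ states that:

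- the constants are pairwise distinct and have their actual kinds and datatypes;
- $\mathit{err}$ has no kind, and every other element has exactly one;
- $\mathit{datatype}$ sends literals to IRIs and everything else to $\mathit{err}$;
- triples in $\beta_d$ and $\beta_n$ have the kinds that RDF requires;
- the last argument of $\beta_n$ is a name, and names are IRIs;
- no blank node occurs in two graphs.

The reduction in [1] has no such axioms, but completeness needs them. For example, the condition `?y = :a && ?y = :b` is unsatisfiable only because distinct IRIs are distinct elements.

### 3.2 Transforming queries into formulas

The formulas $\delta(s,p,o)$ and $N(g)$ describe the default graph and the graph names seen by a query. Without dataset clauses they are $\beta_d(s,p,o)$ and $\mathit{name}(g)$. Otherwise $\delta$ is $\bigvee_i\beta_n(s,p,o,i)$ over the `from` IRIs, and $N$ is $\bigvee_i g=i$ over the `from named` IRIs. Put $\gamma_u(s,p,o)=N(u)\wedge\beta_n(s,p,o,u)$.

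**Definition 3.2 (Translation).** Let $\gamma$ describe the active graph. The formula $[P]^\gamma_Z$ describes the solutions of $P$ with domain $Z$. Below, $Y$ and $Y'$ range over sets of variables of the query, and an unchanged $\gamma$ is omitted.

| Pattern | Formula for domain $Z$ |
|---|---|
| $t$ | $\gamma(t)$ if $Z$ is the set of variables of $t$, and $\bot$ otherwise |
| $P$ `.` $P'$ | $\bigvee_{Y\cup Y'=Z}([P]_Y\wedge[P']_{Y'})$ |
| $P$ `union` $P'$ | $[P]_Z\vee[P']_Z$ |
| $P$ `diff` $P'$ | $[P]_Z\wedge\bigwedge_Y\neg\exists(Y\setminus Z)\,[P']_Y$ |
| $P$ `minus` $P'$ | as for `diff`, using only $Y$ with $Y\cap Z\neq\emptyset$ |
| $P$ `optional` $P'$ | $[P\,.\,P']_Z\vee[P\ \mathtt{diff}\ P']_Z$ |
| $P$ `filter` $R$ | $[P]_Z\wedge R_Z$ |
| `graph` $i$ $\{P\}$, $i\in\mathtt I$ | $[P]_Z^{\gamma_i}$ |
| `graph` $x$ $\{P\}$, $x\in\mathtt V$ | $N(x)\wedge\bigvee_{Y\cup\{x\}=Z}[P]_Y^{\gamma_x}$ |
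| `select` $X$ `where` $P$ | $\bigvee_{Y\cap X=Z}\exists(Y\setminus Z)\,[P]_Y^{\delta}$ |

Bound variables are renamed so that they do not capture the $x$ in $\gamma_x$. To obtain $R_Z$ from $R$, replace every atom with a variable outside $Z$ by $\bot$, and every remaining $E=E'$ by $E=E'\wedge E\ne\mathit{err}$.

The last row defines the formula $\Phi_{Q,Z}$ of a query $Q$. For a union we take the disjunction.

After moving quantifiers to the front, the formulas of a shallow query have prefix $\exists^*\forall^*$. They are universal if the query is also projection-free.

In formulas, a set of triple patterns denotes the conjunction of its $\beta_d$-atoms.

**Definition 3.3 (Formula $\Lambda$).** If $Z=X_S$ for a tight subtree $S$ of $T$, put
$$\Lambda_{T,Z}=\big(\exists Y_S\;P_S\big)\ \wedge\bigwedge_{\pi\text{ exit of }S}\neg\exists(V_{S\cup\pi}\setminus Z)\;P_{S\cup\pi}.$$
For every other $Z$, put $\Lambda_{T,Z}=\bot$.

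### 3.3 Modeling the containment relation

**Procedure 3.1.** Report $Q_1\sqsubseteq Q_2$ if and only if the sentence
$$\Psi(Q_1,Q_2)\;=\;\mathit{Ax}\Rightarrow\bigwedge_Z\forall Z\,(\Phi_{Q_1,Z}\Rightarrow\Phi_{Q_2,Z})$$
is valid, where $Z$ ranges over the sets of variables of $Q_1$.

Unlike [1, Section 5.1], we do not compare the members of unions one by one, because this loses completeness. For example, $P$ is contained in $(P$ `filter` $R)$ `union` $(P$ `filter` $!R)$, but usually in neither member.

## 4 Correctness of the Modeling

We first relate models to datasets and characterize flat trees. Soundness and completeness follow.

### 4.1 Interpretations and models

A *structure of* a countable dataset $\mathbb D$ has as its domain a set consisting of terms and $\mathit{err}$. The domain must contain the constants and all terms and graph names of $\mathbb D$, and be closed under $\mathit{datatype}$. All symbols have their intended meaning, so $\mathit{Ax}$ holds.

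**Lemma 4.1.** *Every countable model of $\mathit{Ax}$ is isomorphic to a structure of a countable dataset. If the model is finite, so is the dataset.*

*Proof.* Identify the constants with the values they name. Rename the other elements of kinds $\mathit{iri}$ and $\mathit{blank}$ injectively to unused IRIs and blank nodes. Then rename the other literal elements injectively to unused literals of the prescribed datatypes. By $\mathit{Ax}$, the relations $\beta_d$, $\beta_n$ and $\mathit{name}$ now describe a dataset. ∎

**Lemma 4.2.** *In every structure of a countable dataset $\mathbb D$, the formula $\Phi_{Q,Z}$ defines the answers in $Q(\mathbb D)$ with domain $Z$. Hence $\Psi(Q_1,Q_2)$ is valid if and only if containment holds on all countable datasets.*

*Proof.* By induction on $P$, the formula $[P]^\gamma_Z$ defines the solutions with domain $Z$ over the graph described by $\gamma$. Indeed, each row of Definition 3.2 is the semantic clause of its operator, split by the domains of the mappings involved. Shared free variables express compatibility. All values of solutions lie in the structure, so the quantifiers miss none of them. A filter atom is false when one of its expressions has an unbound variable or applies `datatype` to a non-literal, and $R_Z$ covers both cases.

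The second claim follows from the Löwenheim–Skolem theorem and Lemma 4.1. ∎

Thus, if infinite datasets are admitted as in the proofs of [1], no restriction on projections is needed. The work lies in finite datasets and in decidability.

### 4.2 Flat and stable trees

The first lemma explains why flatness helps.

**Lemma 4.3.** *Let $G$ be a countable graph on which no answer of $T$ is a proper restriction of another. Then $\Lambda_{T,Z}$ defines the answers in $T(G)$ with domain $Z$. Consequently, every flat tree is stable.*

*Proof.* If $\mu$ satisfies $\Lambda_{T,Z}$, extend its match on $S$ to a maximal match. This match contains no exit of $S$, so its answer is $\mu$. Conversely, an answer $\mu$ with domain $Z$ extends to a match on the tight subtree $S$ with $X_S=Z$. If it extended to a match on some $S\cup\pi$, it would extend to a strictly larger answer.

The formula $\Lambda_{T,Z}$ is a Boolean combination of existential positive formulas. These are preserved both by an inclusion $G\subseteq G'$ and by a retraction of $G'$ onto $G$. This gives stability. ∎

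We now turn to the converse. Fix a tree $T$ and regard its variables as distinct IRIs outside $C$, so that each $P_U$ is a graph. Let $S$ be a tight subtree, and put $Z=X_S$ and $K=C\cup Z$.

An *$S$-graph* is a finite graph that contains no variable of $T$ outside $Z$. We write $D\to D'$ if some map fixing $K$ sends all triples of $D$ into $D'$. For an exit $\pi$ of $S$, let $A(S,\pi)$ be the $S$-graph obtained from $P_{S\cup\pi}$ by replacing each variable $v\notin Z$ with a fresh IRI $\hat v$.

**Definition 4.1 (Forcing, closure).** Let $n$ be a child of a subtree $U\supseteq S$. An $S$-graph $D$ *forces $n$ at $U$* if some map $f$ that moves only the variables in $\mathrm{new}(n)$ satisfies $f(P_n)\subseteq P_U\cup D$. The *closure* $\mathrm{cl}_S(D)$ is obtained from $S$ by adding forced children for as long as possible.

A node forced at $U$ is forced at every larger subtree that does not contain it. Hence the closure does not depend on the order of the additions.

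**Lemma 4.4.** *Let $D$ and $D'$ be $S$-graphs, and let $U=\mathrm{cl}_S(D)$.*

- *(a) If $D\to D'$, then $U\subseteq\mathrm{cl}_S(D')$.*
- *(b) Some subgraph of $D$ with at most $|T|$ triples has closure $U$.*
- *(c) If $W$ is a subtree with $S\subseteq W\subseteq U$, then $P_U\cup D$ retracts onto $P_W\cup D$. In particular, every child of $W$ that lies in $U$ is forced at $W$.*
- *(d) If $T$ is stable, $P_S\to D$ and $X_U=Z$, then $\mathrm{id}_Z\in T(D)$.*

*Proof.* (a) Extend the map $D\to D'$ by the identity on variables, and compose it with the forcing maps.

(b) Keep only the triples used by the forcing maps.

(c) Add the nodes of $U\setminus W$ to $W$ in the order in which they entered the closure. Each is forced when it is added. Its new variables occur neither in $D$ nor in the nodes already present, so its forcing map is a retraction. Compose these retractions.

(d) The match $(U,\mathrm{id})$ in $P_U\cup D$ is maximal, since an extension to a child would be a forcing map. Its answer is $\mathrm{id}_Z$. By (c) and $P_S\to D$, the graph $P_U\cup D$ retracts onto $D$. All elements of $Z$ occur in $D$, so stability applies. ∎

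The next lemma is the central step. Informally, whether an exit of a stable tree can be matched cannot depend on the values chosen for the hidden variables.

**Lemma 4.5.** *Let $T$ be flat, or stable and literal-safe. Then $\pi\subseteq\mathrm{cl}_S(A(S,\pi))$ for every tight subtree $S$ and every exit $\pi$ of $S$.*

*Proof.* In both cases $T$ is stable, by Lemma 4.3. We use downward induction on $|X_S|$. Fix $S$ and $\pi$, and assume the claim for all tight subtrees with more distinguished variables. Write $A=A(S,\pi)$.

Call an $S$-graph $D$ *good* if $A\to D$ and $\mathrm{cl}_S(D)$ has a distinguished variable outside $Z$. By Lemma 4.4(a), if $D$ is good and $D\to D'$, then $D'$ is good. By Lemma 4.4(d),
$$\text{if }A\to D\text{ and }\mathrm{id}_Z\notin T(D),\text{ then }D\text{ is good.}\tag{1}$$
We show that a good graph exists, that the closure of every good graph contains $\pi$, and that $A$ is good.

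**Step 1: a good graph exists.** Suppose that $T$ is flat. In $A$, the mapping $\mathrm{id}_Z$ extends to a match on $S\cup\pi$, and so to a strictly larger answer. Hence $\mathrm{id}_Z\notin T(A)$, and (1) applies.

Suppose instead that $T$ is literal-safe. Let $J$ consist of the IRIs in $K$ and a fresh IRI $*$, and let $D=J\times J\times(J\cup K)$. Sending every $\hat v$ to $*$ shows $A\to D$.

Suppose that a maximal match $(U,h)$ in $D$ has answer $\mathrm{id}_Z$. Then $S\subseteq U$ and $\pi\not\subseteq U$. Let $n$ be the first node of $\pi$ outside $U$, and send $\mathrm{new}(n)$ to $*$. By literal-safety, no subject or predicate of $P_n$ is sent to a literal. Thus $h$ extends to $n$, a contradiction. By (1), $D$ is good.

**Step 2: if $D$ is good, then $\pi\subseteq\mathrm{cl}_S(D)$.** Put $U=\mathrm{cl}_S(D)$ and suppose that $\pi\not\subseteq U$. We have $S\subseteq U^-$ and $X_{U^-}\supsetneq Z$, and $\pi\setminus U^-$ is an exit of $U^-$. Put
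$$W=U^-\cup(\pi\cap U),\qquad W'=U^-\cup\pi,\qquad A'=A(U^-,\pi\setminus U^-).$$
By the induction hypothesis, $W'\subseteq\mathrm{cl}_{U^-}(A')$. Lemma 4.4(c) gives a map from $P_{W'}$ into $P_W\cup A'$ that fixes $V_W\cup C$. No variable of $Y_W$ occurs in $A'$. Hence every triple containing such a variable is sent into $P_W$.

Follow this map by $\hat v\mapsto v$. We obtain a map $g$ from $P_{W'}$ into itself that fixes $V_W\cup C$ and sends every triple containing a variable of $Y_W$ into $P_W$.

Since $g$ acts on a finite set of terms, some power $e=g^k$ with $k\ge1$ is idempotent. Let $t\in e(P_{W'})$. If $t$ contains a variable of $Y_W$, then
$$t=e(t)=g^{k-1}(g(t))\in P_W.$$
So every $t\in e(P_{W'})\setminus P_W$ belongs to a node of $\pi\setminus W$ and contains no variable of $Y_W$. Its variables are introduced in $S\cup\pi$, and all nodes of $\pi\cap W$ are silent. Therefore each term of $t$ lies in $K$ or is introduced in $\pi\setminus W$.

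As $A\to D$, there is a map $\alpha$ from $P_{S\cup\pi}$ into $D$ that fixes $K$. Let $\rho$ agree with $\alpha$ on the variables introduced in $\pi\setminus W$, and be the identity elsewhere. Then $\rho$ fixes $P_W$ and sends $e(P_{W'})\setminus P_W$ into $D$. Hence $\rho\circ e$ fixes $V_W\cup C$ and sends $P_{W'}$ into $P_W\cup D$.

It follows that $D$ forces the first node of $\pi\setminus U$ at $W$, and so at $U$. This contradicts $U=\mathrm{cl}_S(D)$.

**Step 3: $A$ is good.** By Lemma 4.4(a,b), every good graph has a good subgraph with at most $|A|+|T|$ triples. There are finitely many such small graphs, up to renaming terms outside $K$. By Step 1, we can therefore choose a good $D$ that is minimal in the following sense:
$$\text{if }E\text{ is good and }E\to D,\text{ then }D\to E.\tag{2}$$

Among the $S$-graphs that map to and from $D$, take one with the fewest terms outside $K$, and call it $D$ again. It is good and satisfies (2). The image of any map $D\to D$ is another such graph. Hence
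$$\text{every map }D\to D\text{ permutes the terms of }D\text{ outside }K.\tag{3}$$

We construct a finite graph $E$ in which every match of $S$ that fixes $Z$ continues along $\pi$. Let $\top$ be a new symbol. Consider the pairs $(d,a)$ such that:

- $d$ is a term of $D$ or an element of $K$;
- $a$ is a term of $A$, an element of $K$, or $\top$;
- if $a=\top$, then $d\in K$.

A triple of such pairs belongs to $E$ if its first components form a triple of $D$, and its second components either form a triple of $A$ or include $\top$.

Identify $(k,k)$ with $k$ for $k\in K$, and all other pairs with fresh IRIs. Literals occur only as objects in $E$, because this holds in $D$. So $E$ is an $S$-graph. The first projection shows $E\to D$. If $\alpha$ witnesses $A\to D$, then $a\mapsto(\alpha(a),a)$ shows $A\to E$.

We claim that $\mathrm{id}_Z\notin T(E)$. Otherwise, let $(U,h)$ be a maximal match with this answer. Let $n$ be the first node of $\pi$ outside $U$, and put $W=S\cup(\pi\cap U)$. Then $W\subseteq U$ and $X_W=Z$. By Step 2 and Lemma 4.4(c), $D$ forces $n$ at $W$, through a map $f$. For $v\in\mathrm{new}(n)$ define
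$$h(v)=\begin{cases}h(f(v))&\text{if }f(v)\in Y_W,\\ (f(v),\top)&\text{if }f(v)\in K,\\ (f(v),\hat v)&\text{if }f(v)\text{ is a term of }D\text{ outside }K.\end{cases}$$

Let $t\in P_n$. If $f(t)\in P_W$, the first components of $h(t)$ are those of $h(f(t))\in E$. If $f(t)\in D$, they form $f(t)$. In both cases they form a triple of $D$. There are now three possibilities.

- Some $v\in\mathrm{new}(n)$ in $t$ has $f(v)\in K$. Then the second components of $h(t)$ include $\top$.
- There is no such $v$, and $f(t)\in P_W$. Then all new variables of $t$ fall under the first case of the definition, so $h(t)=h(f(t))$.
- There is no such $v$, and $f(t)\in D$. Then $t$ has no variable of $Y_W$, and all its new variables fall under the third case. The second components of $h(t)$ form the copy of $t$ in $A$.

Thus $h(t)\in E$ for all $t\in P_n$. This contradicts maximality and proves the claim.

By (1), $E$ is good. By (2), there is a map $s$ witnessing $D\to E$. Apply (3) to $s$ followed by the first projection. For each term $d\notin K$ of $D$, the first component of $s(d)$ is outside $K$, so its second component is not $\top$. Also, $s(k)=(k,k)$ for $k\in K$.

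Hence $\top$ does not occur in $s(D)$, and $s$ followed by the second projection shows $D\to A$. So $A$ is good, and Step 2 completes the proof. ∎

For a visible non-root node $m$, let $S_m$ be the branch from the root to the nearest proper ancestor of $m$ that is visible or is the root. Let $\pi_m$ be the rest of the branch to $m$. Then $S_m$ is tight and $\pi_m$ is one of its exits.

**Theorem 4.6 (Flat trees).** *A tree $T$ is flat if and only if*
$$\pi_m\subseteq\mathrm{cl}_{S_m}(A(S_m,\pi_m))\quad\text{for every visible non-root node }m.\tag{4}$$
*Flatness is in NP, and a flat tree is flat on countable graphs too. A literal-safe tree is flat if and only if it is stable.*

*Proof.* By Lemma 4.5, condition (4) holds if $T$ is flat, and also if $T$ is stable and literal-safe.

Assume (4). Suppose that maximal matches $(U,h)$ and $(U',h')$ in a countable graph $G$ have answers $\mu\subsetneq\mu'$. Choose a visible node $m\in U'\setminus U$ of least depth. Then $S_m\subseteq U$, and $h$ and $h'$ agree on $X_{S_m}$.

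Let $n$ be the first node of $\pi_m$ outside $U$, and let $W\subseteq U$ be the set of its proper ancestors. By (4) and Lemma 4.4(c), some map $f$ moving only $\mathrm{new}(n)$ sends $P_n$ into $P_W\cup A(S_m,\pi_m)$. Map this graph into $G$ by $h$ on $V_W$ and by $\hat v\mapsto h'(v)$. Composing with $f$ extends $h$ to $n$, a contradiction. So (4) implies flatness on all countable graphs. Together with Lemma 4.3, this proves both equivalences.

By Lemma 4.4(c), condition (4) is certified by one forcing map for each $m$ and each node of $\pi_m$. This gives the NP bound. ∎

If no hidden variable occurs in two nodes, the maps $v\mapsto\hat v$ witness (4). In particular, we recover the known fact that projection-free trees are flat [2].

### 4.3 Soundness

**Theorem 4.7 (Soundness).** *For all queries $Q_1$ and $Q_2$ of Section 2.1, if $\Psi(Q_1,Q_2)$ is valid, then $Q_1\sqsubseteq Q_2$.*

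*Proof.* Finite datasets are countable, so Lemma 4.2 applies. ∎

### 4.4 Completeness

The *guarded negation fragment* GNFO has relation symbols, constants and equality. Its formulas are built from atoms by $\wedge$, $\vee$, $\exists$ and negations $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains all free variables of $\varphi$. Formulas with at most one free variable can be negated freely. Every satisfiable GNFO sentence has a finite model, and satisfiability is in 2ExpTime ([8]; see [9, Theorem 2.1] for the version with constants).

**Theorem 4.8 (Completeness).** *Let $(Q_1,Q_2)$ be a flat or guarded pair. If $Q_1\sqsubseteq Q_2$, then $\Psi(Q_1,Q_2)$ is valid. Containment is decidable for flat pairs and is in 2ExpTime for guarded pairs.*

*Proof.* By Lemma 4.3 and Theorem 4.6, the formulas $\Lambda_{T,Z}$ describe a flat tree $T$ on all countable graphs.

*Case 1: the pair is flat.* Replace the trees of $Q_1$ by shallow queries, and describe the flat trees of $Q_2$ by their formulas $\Lambda_{T,Z}$. This does not change the truth of $\Psi$ in countable structures, so the new sentence is logically equivalent to $\Psi$.

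The formulas for $Q_1$ now have prefix $\exists^*\forall^*$. The negated formula of a projection-free shallow member of $Q_2$ is existential. Each $\neg\Lambda_{T,Z}$ is a Boolean combination of existential formulas. Since $\mathit{Ax}$ is universal, we can compute an $\exists^k\forall^*$ sentence equivalent to $\neg\Psi$.

In any model of this sentence, keep only the $k$ witnesses, their datatypes and the constants. By $\mathit{Ax}$, this set is closed under $\mathit{datatype}$. It is therefore a finite model of $\neg\Psi$, of computably bounded size. So validity of $\Psi$ is decidable. If $\Psi$ is not valid, Lemmas 4.1 and 4.2 give a finite dataset on which containment fails.

*Case 2: the pair is guarded.* Only the default graph matters. Let $\mathit{Ax}_0$ say that the IRIs and literals of the queries are distinct and have their actual kinds, and that
$$\neg\exists x\,(\mathit{iri}(x)\wedge\mathit{isliteral}(x)),\qquad\neg\exists s,p,o\,\big(\beta_d(s,p,o)\wedge(\mathit{isliteral}(s)\vee\neg\mathit{iri}(p))\big).$$
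This is a GNFO sentence. As in Lemma 4.1, its countable models describe countable graphs, with elements of neither kind read as blank nodes.

Fix a subtree $U$ of a tree of $Q_1$, and put $Z=X_U$. Regard the variables of $U$ as new constants, which need not be distinct from each other or from the old ones. Rename the variables of $Q_2$ outside $Z$ apart from them.

For each tree $T$ of $Q_2$ we give a GNFO sentence $\eta_T$, saying that the values of $Z$ form an answer of $T$. If $T$ is flat, take $\Lambda_{T,Z}$. If $T$ has no tight subtree $S$ with $X_S=Z$, take $\bot$. Otherwise $T$ is guarded, and we take
$$\eta_T=\exists Y_S\Big(P_S\wedge\bigwedge_{n\text{ child of }S}\theta_n\Big).$$
For a visible node $n$, put $\theta_n=\neg\exists\,\mathrm{new}(n)\,P_n$. For a silent node, put
$$\theta_n=\big(\neg\exists\,\mathrm{new}(n)\,P_n\big)\ \vee\ \exists\,\mathrm{new}(n)\Big(P_n\wedge\bigwedge_{n'\text{ child of }n}\theta_{n'}\Big).$$
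Thus $\eta_T$ says that some match on $S$ extends to a maximal match through silent nodes only, as required.

The formula $\neg\exists\,\mathrm{new}(n)\,P_n$ is equivalent to the disjunction of the formulas $\neg\exists\,\mathrm{new}(n)\,B$ over the blocks $B$ of $n$. All distinguished variables inherited by $n$ lie in $Z$ and are constants. So the free variables of each disjunct are hidden, and they occur together in a triple pattern of a proper ancestor. That atom is already asserted wherever $\theta_n$ is evaluated, so we can add it as a guard. This puts $\eta_T$ into GNFO.

Now consider the GNFO sentence
$$\chi_U=\mathit{Ax}_0\wedge P_U\wedge\bigwedge_{n\text{ child of }U}\big(\neg\exists\,\mathrm{new}(n)\,P_n\big)\wedge\bigwedge_{T\text{ in }Q_2}\neg\eta_T .$$
Containment fails on a countable graph exactly when some $\chi_U$ has a countable model. It fails on a finite graph exactly when some $\chi_U$ has a finite model. These conditions coincide by the finite model property, so Lemma 4.2 gives completeness. There are at most exponentially many sentences $\chi_U$, each of polynomial size. This gives the 2ExpTime bound. ∎

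## 5 Dealing with Equivalence and Lower Bounds

### 5.1 Equivalence

In the next theorem, $T$ may have arbitrary projections and need not be flat or guarded.

**Theorem 5.1 (Soundness and completeness for equivalence).** *Let $T$ be a literal-safe tree, and let $Q$ be a union of projection-free shallow queries and flat trees. Then $T\equiv Q$ if and only if both $\Psi(T,Q)$ and $\Psi(Q,T)$ are valid, and this is decidable. If $Q$ is a union of flat trees, the problem is in $\Pi_2^p$. For literal-free $T$ and unions $Q$ of projection-free trees, it is $\Pi_2^p$-complete.*

*Proof.* We first show that $T\equiv Q$ makes $T$ stable. Let $r$ retract $G'$ onto $G$, and let $\mu\in T(G')$ have its values in $G$. Regard both graphs as datasets without named graphs.

Evaluation of $T$ commutes with injective renamings that fix $C$. So we may assume that no term of $G'$ outside $C$ is a constant of the signature or the datatype of a literal of $G'$. We may then also assume that $r$ fixes all constants.

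Let $\Delta$ consist of the constants, the terms of $G$ and the datatypes of its literals. The map $r$ fixes every term of $G'$ that lies in $\Delta$, so $G'\cap\Delta^3=G$. Thus the structure of $G$ on $\Delta$ is a substructure of a structure of $G'$.

Some member of $Q$ returns $\mu$ on $G'$. If it is projection-free and shallow, its formula is universal, so it returns $\mu$ on $G$. If it is a flat tree, the same follows from Lemma 4.3. Hence $\mu\in Q(G)=T(G)$, and $T$ is stable.

By Theorem 4.6, $T\equiv Q$ therefore implies that $T$ is flat. Then $(T,Q)$ and $(Q,T)$ are flat pairs, and both sentences are valid by Theorem 4.8. The converse is Theorem 4.7. To decide equivalence, reject if $T$ is not flat, and otherwise decide the two containments.

Now let $T$ and all members of $Q$ be flat trees. Suppose that $\mu$ belongs to exactly one of $T(G)$ and $Q(G)$. By Lemma 4.3, both memberships are determined by the truth values at $\mu$ of polynomially many existentially quantified conjunctions of atoms.

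Keep in $G$ only the triples of one witness for each true conjunction. The false ones remain false, so we obtain a counterexample of polynomial size. It can be guessed and then checked with an NP oracle. As flatness is in NP, equivalence is in $\Pi_2^p$.

Pichler and Skritek [4] prove that equivalence of a tree with projections and a union of projection-free trees is $\Pi_2^p$-hard, in the setting where all terms are IRIs. For literal-free trees that setting agrees with ours, since the other terms of a counterexample can be renamed to fresh IRIs. ∎

### 5.2 Complexity of guarded pairs

A *frontier-one rule* is a sentence $\forall\bar x\,(\mathit{body}\Rightarrow\exists\bar y\,\mathit{head})$ whose body and head are conjunctions of relational atoms sharing at most one variable. It is 2ExpTime-hard to decide whether finitely many facts and frontier-one rules entail a Boolean conjunctive query $q$ [10].

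**Theorem 5.2.** *Containment of guarded pairs is 2ExpTime-complete. Hardness holds for literal-free trees with at most two nodes, which share at most one variable.*

*Proof.* The upper bound is Theorem 4.8. For hardness, encode an atom $R(s_1,\dots,s_k)$ by the triples $(f,R_0,R_0)$ and $(f,R_i,s_i)$ for $1\le i\le k$. Here $f$ is private to the atom. It is an IRI for a fact and a hidden variable otherwise. Write $^*$ for this encoding. Let $F$ consist of the encoded facts and $(o,o,o)$, for a fresh IRI $o$.

Let $Q_1$ be the one-node tree $F$. Let $Q_2$ be the union of:

- the one-node tree $F\cup q^*$, with no distinguished variable;
- for each rule, the tree with root $F\cup\mathit{body}^*$ and child $\mathit{head}^*\cup\{(o,o,z)\}$, in which only the fresh variable $z$ is distinguished.

Decode a countable graph $G\supseteq F$ by letting $R(\bar a)$ hold when some $f$ has the corresponding triples. The only answer of $Q_1$ is the empty mapping. It is missing from $Q_2(G)$ exactly when the decoded structure satisfies the rules and falsifies $q$.

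Conversely, if $q$ is not entailed, there is a countable Herbrand countermodel. Its encoding, together with $F$, is such a graph. So $q$ is entailed exactly when containment holds on countable graphs. By Lemma 4.2 and Theorem 4.8, this is equivalent to $Q_1\sqsubseteq Q_2$. ∎

### 5.3 Limits of completeness

We use the undecidability of the word problem for finite semigroups [11]. An instance consists of a finite alphabet $\Sigma$, finitely many equations $u_i=v_i$ between nonempty words, and a further equation $a=b$. It asks whether every homomorphism from $\Sigma^+$ to a finite semigroup that satisfies all $u_i=v_i$ also satisfies $a=b$. By adding letters and equations, we may assume that $a$ and $b$ are letters and that the list of equations is symmetric.

**Theorem 5.3.** *The set of pairs with $T\equiv Q$ is not recursively enumerable, even if $T$ is a two-node tree with one occurrence of a literal and $Q$ is a union of two projection-free one-node trees. Hence no computable reduction of this problem to first-order validity is both sound and complete.*

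*Proof.* Regard the letters as IRIs. Take further IRIs $c,d,o,\mathit{start},\mathit{end}$ and a literal $\ell$. Let $\mathrm{path}(x,w,y)$ be a chain of triple patterns from $x$ to $y$ that spells $w$, with fresh inner variables. Put
$$\begin{aligned}
F&=\{(c,a,d),(c,\mathit{start},\ell),(d,\mathit{end},o)\}\cup\{(o,p,o):p\in\Sigma\cup\{\mathit{start},\mathit{end},o\}\},\\
B&=F\cup\textstyle\bigcup_i\mathrm{path}(x_i,u_i,y_i)\cup\{(x,b,y),(x,\mathit{start},t),(y,\mathit{end},o)\},\\
H&=\textstyle\bigcup_i\mathrm{path}(x_i,v_i,y_i)\cup\{(t,o,o),(o,o,z)\}.
\end{aligned}$$
Let $T$ have root $B$ and child $H$, with only $z$ distinguished. Let $Q$ be the union of the projection-free trees $F$ and $F\cup\{(o,o,z)\}$.

Neither query has an answer on $G$ unless $F\subseteq G$, so assume this. Sending all hidden variables to $o$ shows that $T$ and $Q$ have the same answers with domain $\{z\}$. The query $Q$ also returns the empty mapping. Hence $T\not\equiv Q$ exactly when there is a finite $G\supseteq F$ in which every match of $B$ extends to $H$. Call such a graph *closed*.

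Let $G$ be closed, and send each letter $p$ to the relation $R_p=\{(e,e'):(e,p,e')\in G\}$. This defines a homomorphism $w\mapsto R_w$ into a finite semigroup of binary relations. Any $u_i$-path extends to a match of $B$ by sending the remaining variables to $o$. So $R_{u_i}\subseteq R_{v_i}$, and equality follows by symmetry. We have $(c,d)\in R_a$. If $(c,d)\in R_b$, then $B$ has a match with $t\mapsto\ell$. This match cannot extend to $H$, because a literal is never a subject. Hence $R_a\ne R_b$.

Conversely, let $\varphi:\Sigma^+\to M$ satisfy the equations, with $M$ finite and $\varphi(a)\neq\varphi(b)$. Adjoin a new identity $1$ to $M$. Name $1$ by $c$, name $\varphi(a)$ by $d$, and name the other elements by fresh IRIs. Let
$$G=F\cup\{(m,p,m\varphi(p)):m\in M\cup\{1\},\ p\in\Sigma\}.$$
In $G$, the $u_i$-paths and the $v_i$-paths connect the same pairs. A match of $B$ sends $x$ to $c$ or to $o$. The first choice sends $y$ to $\varphi(b)$, which has no $\mathit{end}$-edge. So $x$ and $t$ are sent to $o$, and the match extends to $H$ with $z\mapsto o$. Thus $G$ is closed.

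Therefore $T\equiv Q$ holds exactly for the positive instances of the word problem, and is undecidable. Non-equivalence is recursively enumerable, by searching through finite graphs. So equivalence is not recursively enumerable, whereas first-order validity is. ∎

The construction also shows why the other restrictions are present.

- When $T\equiv Q$, the tree $T$ is stable but not flat. So literal-safety cannot be dropped from Theorem 4.6.
- We have $T\equiv Q$ exactly when $F\sqsubseteq T$, and each block of $H$ inherits at most two hidden variables. Theorem 4.8 covers one such variable per block, and fails for two.
- The projection-free query $F$ `diff` $(B$ `diff` $H)$ has an answer exactly on the closed graphs. Its containment in the unsatisfiable query $F$ `diff` $F$ is therefore not recursively enumerable. So with nested `diff`, which [1] allows, no computable sound reduction to validity is complete over finite datasets.

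## 6 Conclusions and Further Work

We proved that a first-order reduction in the style of SpeCS is sound and complete over finite datasets for flat and guarded pairs, both of which allow projections in the super-query. For literal-safe trees, stability coincides with flatness. This decides their equivalence with unions of projection-free trees, while one unrestricted literal makes that problem undecidable.

Several directions remain. One is to determine which filters can be added to guarded pairs. Another is to find versions of Theorem 4.6 under RDF Schema or under bag semantics. Finally, the flatness test and the reduction could be implemented and evaluated on containment benchmarks.
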